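# A short proof of extreme-point optimality in sample acquisition for optimally weighted PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—When data sources differ in noise level and cost, one must decide how many samples to take from each. Hong and Balzano proved that if the real-valued sample counts range over a nonempty bounded polyhedron, then some extreme point maximizes the asymptotic recovery of a given component by optimally weighted PCA. This paper proves their theorem, under the same assumptions, in three lines of inequalities. The best extreme point determines a linear inequality that every extreme point satisfies and that any better design would violate. The argument needs neither continuity of the objective nor an analysis of the solution set, and it covers zero optimal performance without a separate case.**

***Index Terms*—extreme points, heterogeneous quality, principal component analysis, quasiconvexity, sample acquisition design**

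## I. Introduction

Large datasets often pool samples from several sources, some cheap and noisy, others expensive and accurate. Principal component analysis (PCA) can be adapted to such data by weighting the sources, and the weights that best recover a given component in high dimensions are known [2]. One must still choose the numbers of samples $\boldsymbol n=(n_1,\dots,n_L)$ to take from the $L$ sources. Budgets and limited supplies confine this choice to a polyhedron

$$
\mathcal P:=\{\boldsymbol n\in\mathbb R_+^L:\boldsymbol A\boldsymbol n\preccurlyeq\boldsymbol b\},\tag{1}
$$

where $\mathbb R_+=[0,\infty)$ and $\preccurlyeq$ compares vectors entry by entry.

Hong and Balzano [1, Theorem 1] showed that when $\mathcal P$ is nonempty and bounded, one of its extreme points gives the best asymptotic performance. A version of this statement appears earlier, in a preprint of Hong, Fessler, and Balzano [3, Theorem 7 and Remark 5]. The performance is a nonlinear function of $\boldsymbol n$, defined only as the root of an equation. This paper gives a direct answer to the question: *why can no design beat the best extreme point?*

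Our point of comparison is the published proof in [1, Section VI]; we know of no simpler earlier one. That proof sets aside the case of zero optimal performance and then has two stages. The first uses continuity of the root and compactness to obtain a maximizer, and shows that the maximizers form a polyhedron. The second shows that the extreme points of this polyhedron are extreme in $\mathcal P$. It does so by constructing an auxiliary point with the intermediate value theorem and solving for affine relations among four collinear points. The proof given here replaces the case split and both stages with one linear inequality, checked at the extreme points.

The ingredients are not new. That the defining equation is linear in $\boldsymbol n$ is already central to [1, (15) and (20)]. It is classical that a function with convex sublevel sets (a quasiconvex function) attains its maximum over a polytope at a vertex; see, e.g., [4]. Fixing the objective value to obtain an easier problem is familiar from fractional programming [5] and quasiconvex optimization [6, Section 4.2.5]. Our contribution is to apply these ideas here, by using the defining equation as an *inequality*. No result from these works is invoked in the proof.

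Section II sets up the performance function, and Section III states the theorem. Section IV shows the argument on an example, and Section V records two by-products. Section VI gives the proof and can be read directly after Section III.

## II. Data model and optimally weighted PCA

In the model of [1], [2], samples in $\mathbb C^d$ are random combinations of orthonormal components $\boldsymbol u_1,\dots,\boldsymbol u_k$ with signal variances $\lambda_1>\cdots>\lambda_k>0$, plus noise. Source $\ell$ has noise variance $v_\ell>0$ and supplies a block $\boldsymbol Y_\ell\in\mathbb C^{d\times n_\ell}$. Weighted PCA takes the $i$th leading eigenvector $\hat{\boldsymbol u}_i$ of $\sum_\ell w_\ell\boldsymbol Y_\ell\boldsymbol Y_\ell^{\mathsf H}$ as its estimate of $\boldsymbol u_i$.

Fix a component $i$. Its performance, written $\bar r_i^\star(\boldsymbol n)$ in [1] and $r(\boldsymbol n)$ here, is defined for $\boldsymbol n\in\mathbb R_+^L$ as follows. If $\sum_\ell(n_\ell/d)(\lambda_i/v_\ell)^2\le1$, then $r(\boldsymbol n):=0$. Otherwise, $r(\boldsymbol n)$ is the unique $x\in(0,1)$ with

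$$
\sum_{\ell=1}^L\frac{n_\ell/d}{v_\ell/\lambda_i}\,\frac{1-x}{v_\ell/\lambda_i+x}=1.\tag{2}
$$

Under the assumptions of [2], $r(\boldsymbol n)$ is the high-dimensional limit of $|\boldsymbol u_i^{\mathsf H}\hat{\boldsymbol u}_i|^2$ with optimal weights. This explains the interest in $r$, but only its definition is used below.

The left side of (2) is $\boldsymbol c(x)^\top\boldsymbol n$, where

$$
c_\ell(x):=\frac{\lambda_i}{d\,v_\ell}\,\frac{1-x}{v_\ell/\lambda_i+x},\qquad x\in[0,1].\tag{3}
$$

*Each $c_\ell$ is strictly decreasing*, since the nonnegative numerator $1-x$ strictly decreases while the positive denominator increases. Moreover, the condition that defines $r(\boldsymbol n)=0$ is exactly $\boldsymbol c(0)^\top\boldsymbol n\le1$. The two branches of the definition therefore say that, for all $\boldsymbol n\in\mathbb R_+^L$,

$$
\boldsymbol c\big(r(\boldsymbol n)\big)^\top\boldsymbol n\le1,\quad\text{with equality if } r(\boldsymbol n)>0.\tag{4}
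$$

## III. Main result: optimal sample acquisition

The design problem is to maximize $r$ over $\mathcal P$. As in [1], the sample counts are real-valued and the entries of $\boldsymbol A$ and $\boldsymbol b$ may have any sign.

**Theorem 1** (Hong and Balzano [1]). *Let $d,\lambda_i,v_1,\dots,v_L>0$, and suppose the polyhedron $\mathcal P$ in* (1) *is nonempty and bounded. Then $\mathcal P$ has an extreme point $\boldsymbol n^\star$ such that*

$$
r(\boldsymbol n)\le r(\boldsymbol n^\star)\quad\text{for all }\boldsymbol n\in\mathcal P.
$$

*Remark 1* (What the proof uses). Besides (4) and the monotonicity of the $c_\ell$, the proof needs one textbook fact: *a nonempty bounded polyhedron has finitely many extreme points and is their convex hull* [7, Chapter 2]. This fact does not involve $r$. For completeness, its standard proof is recalled in Remark 2.

## IV. Illustrative example

The two-source problem of [1, Example 1] shows how the argument works.

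**Example 1.** Take $d=100$, $\lambda_i=10$, and $(v_1,v_2)=(2,1)$, with constraints $n_1\le180$, $n_2\le90$, and $n_1+3n_2\le300$. Then

$$
\boldsymbol c(x)=\left(\frac{1-x}{4+20x},\ \frac{1-x}{1+10x}\right).
$$

At the extreme point $(180,40)$, equation (2) reduces to $700x^2-550x-84=0$, whose positive root is $\rho\approx0.9166$. Evaluating the linear function $\boldsymbol c(\rho)^\top\boldsymbol n$ at the five extreme points gives, to three decimals:

| $\boldsymbol n$ | $(0,0)$ | $(0,90)$ | $(30,90)$ | $(180,40)$ | $(180,0)$ |
|---|---|---|---|---|---|
| $\boldsymbol c(\rho)^\top\boldsymbol n$ | $0$ | $0.738$ | $0.850$ | $1$ (exactly) | $0.672$ |

All five points lie in the half-plane $\boldsymbol c(\rho)^\top\boldsymbol n\le1$, so the whole pentagon $\mathcal P$ does too. A design with performance above $\rho$ would lie outside this half-plane. Hence $(180,40)$ is optimal.

## V. Consequences and insights

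The same picture holds at every performance level. For $\boldsymbol n\in\mathbb R_+^L$ and $x\in[0,1]$,

$$
r(\boldsymbol n)\le x\iff\boldsymbol c(x)^\top\boldsymbol n\le1.\tag{5}
$$

Indeed, if $r(\boldsymbol n)\le x$, then (4) gives $\boldsymbol c(x)^\top\boldsymbol n\le\boldsymbol c(r(\boldsymbol n))^\top\boldsymbol n\le1$. If $r(\boldsymbol n)>x$, then $\boldsymbol n\ne\boldsymbol 0$, and (4) gives $\boldsymbol c(x)^\top\boldsymbol n>\boldsymbol c(r(\boldsymbol n))^\top\boldsymbol n=1$. We note two consequences, both under the assumptions of Theorem 1.

### A. Testing a design with one linear program

**Corollary 2** (Optimality test). *A design $\boldsymbol m\in\mathcal P$ is optimal if and only if*

$$
\max_{\boldsymbol n\in\mathcal P}\ \boldsymbol c\big(r(\boldsymbol m)\big)^\top\boldsymbol n\le1.
$$

This is (5) with $x=r(\boldsymbol m)$, applied to every $\boldsymbol n\in\mathcal P$.

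### B. Near-optimal designs without listing the extreme points

The algorithm of [1] lists all extreme points, and its authors ask for methods that scale better with the number of sources. If a small loss in performance is acceptable, (5) lets one use standard quasiconvex bisection [6, Section 4.2.5].

Start with any $\boldsymbol m\in\mathcal P$ and $[\alpha,\beta]=[0,1]$. In each step, put $x=(\alpha+\beta)/2$ and maximize $\boldsymbol c(x)^\top\boldsymbol n$ over $\mathcal P$. If the maximum is at most $1$, set $\beta=x$. Otherwise, set $\alpha=x$ and replace $\boldsymbol m$ by a maximizer. By (5), each step preserves

$$
\alpha\le r(\boldsymbol m)\le\max_{\boldsymbol n\in\mathcal P}r(\boldsymbol n)\le\beta.
$$

Thus $t$ linear programs yield a design whose performance is within $2^{-t}$ of the optimum.

## VI. Proof of main result (Theorem 1)

Among the finitely many extreme points of $\mathcal P$, choose $\boldsymbol n^\star$ with the largest value of $r$, and put $\rho:=r(\boldsymbol n^\star)\in[0,1)$. Every extreme point $\boldsymbol e$ has nonnegative entries and $r(\boldsymbol e)\le\rho$. Since the $c_\ell$ are decreasing, (4) gives

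$$
\boldsymbol c(\rho)^\top\boldsymbol e\le\boldsymbol c\big(r(\boldsymbol e)\big)^\top\boldsymbol e\le1.\tag{6}
$$

Every point of $\mathcal P$ is a convex combination of extreme points, so

$$
\boldsymbol c(\rho)^\top\boldsymbol n\le1\quad\text{for all }\boldsymbol n\in\mathcal P.\tag{7}
$$

Suppose some $\boldsymbol n\in\mathcal P$ had $r(\boldsymbol n)>\rho$. Then equality holds in (4), and in particular the nonnegative vector $\boldsymbol n$ is nonzero. Since the $c_\ell$ are strictly decreasing,

$$
1=\boldsymbol c\big(r(\boldsymbol n)\big)^\top\boldsymbol n<\boldsymbol c(\rho)^\top\boldsymbol n,\tag{8}
$$

which contradicts (7). Hence $\boldsymbol n^\star$ maximizes $r$ over $\mathcal P$. $\square$

*Remark 2* (The polyhedral fact). We recall why the fact in Remark 1 holds. Write all the constraints of $\mathcal P$, including nonnegativity, as $\boldsymbol g_j^\top\boldsymbol n\le h_j$. Call $\boldsymbol n\in\mathcal P$ *basic* if it is the only point of $\mathbb R^L$ at which all of its tight constraints hold with equality. A basic point is determined by its set of tight constraints, so there are finitely many. A basic point is also extreme, because a constraint that is tight in the interior of a segment in $\mathcal P$ is tight along the whole segment.

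If $\boldsymbol n$ is not basic, its tight constraints remain tight along some line through $\boldsymbol n$. As $\mathcal P$ is bounded, this line meets $\mathcal P$ in a closed segment with $\boldsymbol n$ in its interior, and a further constraint becomes tight at each endpoint. Thus $\boldsymbol n$ is not extreme, and it is a convex combination of two points of $\mathcal P$ with fewer slack constraints. By induction on the number of slack constraints, every point of $\mathcal P$ is a convex combination of basic points, which are exactly the extreme points.

## References

[1] D. Hong and L. Balzano, "Optimal sample acquisition for optimally weighted PCA from heterogeneous quality sources," *IEEE Signal Processing Letters*, 2025, doi: 10.1109/LSP.2025.3550280.

[2] D. Hong, F. Yang, J. A. Fessler, and L. Balzano, "Optimally weighted PCA for high-dimensional heteroscedastic data," *SIAM Journal on Mathematics of Data Science*, vol. 5, no. 1, pp. 222–250, 2023.

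[3] D. Hong, J. A. Fessler, and L. Balzano, "Optimally weighted PCA for high-dimensional heteroscedastic data," 2018, arXiv:1810.12862 (early three-author version of [2]).

[4] B. Martos, "The direct power of adjacent vertex programming methods," *Management Science*, vol. 12, no. 3, pp. 241–252, 1965.

[5] W. Dinkelbach, "On nonlinear fractional programming," *Management Science*, vol. 13, no. 7, pp. 492–498, 1967.

[6] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[7] D. Bertsimas and J. N. Tsitsiklis, *Introduction to Linear Optimization*. Athena Scientific, 1997.
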